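# Gaussian-Free Noise and Causal Decidability

Claude

*Autonomous unpublished manuscript*

### Sharp Thresholds in the Number of Confounders and the Weight of the Tails

**Abstract** In faithful linear non-Gaussian models with confounders, causal orientation is identified but not statistically decidable. Genin proposed to restore decidability by assuming that no noise term has a Gaussian component. Genin and Mayo-Wilson assume instead that no linear combination of noise terms has one. We determine when the weaker assumption suffices. We study faithful, parsimonious models with at most $h$ hidden variables, in which each noise term $e$ has no Gaussian component, has a density below a known bound, and satisfies $E\exp(a|e|^\beta)<\infty$ for some $a>0$. For $\beta<1$, orientation is decidable iff $h\le1$. For $1\le\beta\le3/2$, it is decidable iff $h\le3$. For $\beta>3/2$, it is decidable for every finite $h$. For symmetric noise, the thresholds $3$ and $3/2$ become $4$ and $4/3$. The same thresholds govern the progressive solvability of the question of whether, and in which direction, two variables are ancestrally related.

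**Keywords** Causal Discovery · Decidability · Progressive Solvability · Gaussian Components · Confounding

## 1 Introduction: Two Ways to Lack a Gaussian Component

Shimizu et al. [2006] showed that a fully observed linear model with independent non-Gaussian noise, a LiNGAM, is determined by its distribution. Genin and Mayo-Wilson [2020] added that its edge orientations are *decidable*: a method can converge to the right orientation while keeping the chance of a wrong one small at every sample size. Hidden variables pull these two properties apart. Under faithfulness, ancestry is still identified [Hoyer et al., 2008, Salehkaleybar et al., 2020], but it is no longer decidable [Genin, 2021].

The source of the trouble is that a non-Gaussian noise term may be the sum of a Gaussian variable and an independent remainder. Such *Gaussian components* can be pooled and shared out again along other directions, until they imitate a different causal structure. Genin [2021] therefore suggested requiring each noise term to be *Gaussian-free*, that is, to have no Gaussian component. Genin and Mayo-Wilson [2024] work with a stronger requirement. In their "flamingo" models, no linear combination of noise terms has a Gaussian component.

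The first assumption can be assessed one mechanism at a time, whereas the second constrains all the mechanisms jointly. How far can the flamingo assumption be relaxed toward Genin's original proposal?

Two cheap obstructions must be set aside. A noise term can shrink to a constant, which defeats even the flamingo assumption (Section 3.1). And one source can be split in two, so that its Gaussian component shows in neither half (Section 5.1). We exclude the first by bounding the noise densities, and the second by working with parsimonious models. What remains has a complete answer, given in Table 1.

**Table 1** The largest bound on the number of hidden variables under which orientation is decidable, for faithful, parsimonious, Gaussian-free models with a known bound on the noise densities.

| Tail exponent | Arbitrary noise | Symmetric noise |
|---|---|---|
| $0\le\beta<1$ | 1 | 1 |
| $1\le\beta\le4/3$ | 3 | 4 |
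| $4/3<\beta\le3/2$ | 3 | any finite bound |
| $\beta>3/2$ | any finite bound | any finite bound |

The negative results hold because Gaussian-freeness need not be determined by the observed distribution. We construct Gaussian-free noise terms that have a *twin*: another set of noise terms, each with a Gaussian component, that produces the same distribution through the same mixing matrix. The hardest step is to do this with tails as light as $\exp(-a|x|^{3/2})$.

The closest earlier work is the undecidability theorem of Genin [2021], whose example has Gaussian components, and the flamingo theorem of Genin and Mayo-Wilson [2024]. We borrow the redistribution of Gaussian variance from the first and the passage to a limiting mixture from the second. Wang and Seigal [2024] study the related question of identifying a Gaussian source in an overcomplete mixture. It is classical that the log characteristic functions of the sources are determined only up to polynomials [Kagan et al., 1973, Székely and Rao, 2000]. Our contribution is to determine when this indeterminacy can conceal a Gaussian component, and what that costs causal discovery.

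Section 2 recalls the success concepts. Section 3 defines the models and states the main theorem. Section 4 proves its positive half. Section 5 derives its negative half from the existence of twins, which are constructed in Section 6.

## 2 Success and Its Topology: Definitions

We use the framework of Genin and Mayo-Wilson [2024]. Each model $M$ in a class $\mathcal M$ induces a law $P_M$ on $\mathbb R^p$. In this paper all these laws are absolutely continuous. A **question** is a finite collection of disjoint subsets of $\mathcal M$, its **answers**. A **method** $\lambda$ maps i.i.d. samples of each size $n$ to an answer or to a suspension of judgement. Its decision regions must have Lebesgue-null boundaries.

A method is **consistent** if, in every model belonging to an answer, its chance of giving that answer tends to one. A question is **decidable** if, for every $\alpha>0$, some consistent method gives a false answer with chance at most $\alpha$, in all those models and at all sample sizes. It is **progressively solvable** if, for every $\alpha>0$, there is a consistent method whose chance of giving the true answer never drops by $\alpha$ or more from one sample size to a later one.

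Write $\Rightarrow$ for weak convergence, $\mathrm{cl}$ for weak closure, and $P_{\mathcal A}$ for the set of laws induced by the models in $\mathcal A$. The following criteria come from Genin and Kelly [2017] and Genin [2018]. They are Theorems 1 and 2 of Genin and Mayo-Wilson [2024]; see also Boeken et al. [2026].

**Theorem 1**

1. *The question $\{\mathcal A,\mathcal B\}$ is decidable iff $P_{\mathcal A}\cap\mathrm{cl}(P_{\mathcal B})=P_{\mathcal B}\cap\mathrm{cl}(P_{\mathcal A})=\emptyset$.*
2. *A question is progressively solvable if its answers can be listed so that $P_{\mathcal A_l}\cap\mathrm{cl}(P_{\mathcal A_k})=\emptyset$ whenever $k<l$.*

The condition on boundaries also implies that, at a fixed sample size, the chance of each output is a weakly continuous function of $P_M$.

## 3 Gaussian-Free Causal Models

A **linear causal model** is an acyclic system $\mathbf X=A\mathbf X+\mathbf e$ with independent noise terms. Of its $m$ variables, $p$ are observed and $m-p$ are hidden. The matrix of total effects is $(I-A)^{-1}$. Keeping only its observed rows, we write the observed vector as
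$$\mathbf O=\sum_{k=1}^m b_ke_k,\qquad b_k\in\mathbb R^p,$$
and call the $b_k$ the **columns** of the model. The columns belonging to the observed variables form a unit triangular matrix, so they span $\mathbb R^p$.

A model is **faithful** if every variable has a nonzero total effect on each of its descendants. It is **parsimonious** if its columns are nonzero and pairwise non-proportional. For faithful LiNGAMs, this means that no smaller LiNGAM generates $\mathbf O$ [Genin and Mayo-Wilson, 2024, Theorem 5].

For observed variables $i\ne j$, write $i\rightsquigarrow j$ if $i$ is an ancestor of $j$, and $i\circ j$ if neither is an ancestor of the other. Ancestry is reflected in the columns:

- **(C1)** If $i\not\rightsquigarrow j$, the column of $i$ has $i$-th entry $1$ and $j$-th entry $0$.
- **(C2)** If $i\rightsquigarrow j$ in a faithful model, every column with nonzero $i$-th entry has nonzero $j$-th entry.

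Gaussian variables are understood to have positive variance. A variable is **Gaussian-free** if it is not distributed as $f+Z$ with $Z$ Gaussian and independent of $f$. Such a sum has a continuous, strictly positive density. So bounded variables are Gaussian-free, and so are variables with a continuous density that vanishes somewhere.

Say that $e$ has **tail exponent** $\beta\ge0$ if $E\exp(a|e|^\beta)<\infty$ for some $a>0$. A variable with tail exponent $\beta$ also has every smaller one, and $\beta=0$ is no restriction.

Fix $p\ge2$ and $K>0$. Let $\mathrm{GF}(h,\beta)$ be the class of faithful, parsimonious models with $p$ observed and at most $h$ hidden variables, in which every noise term is Gaussian-free, has a density bounded by $K$, and has tail exponent $\beta$. Let $\mathrm{SGF}(h,\beta)$ be the subclass in which every noise term is symmetric about zero. Put
$$H(\beta)=\begin{cases}1&\beta<1\\3&1\le\beta\le3/2\\\infty&\beta>3/2,\end{cases}\qquad H_s(\beta)=\begin{cases}1&\beta<1\\4&1\le\beta\le4/3\\\infty&\beta>4/3.\end{cases}$$

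The **orientation question** is $\{\mathcal M^{i\rightsquigarrow j},\mathcal M^{j\rightsquigarrow i}\}$, where a superscript selects the models in which that relation holds. The **ancestry question** adds the third answer $\mathcal M^{i\circ j}$.

**Theorem 2** *Let $h$ be a nonnegative integer and $\beta\ge0$. Let $\mathcal M=\mathrm{GF}(h,\beta)$ and $H=H(\beta)$, or let $\mathcal M=\mathrm{SGF}(h,\beta)$ and $H=H_s(\beta)$.*

1. *If $h\le H$, the orientation question is decidable and the ancestry question is progressively solvable.*
2. *If $h>H$, the orientation question is not decidable and the ancestry question is not progressively solvable.*

*Both parts remain true if total effects are required to be smaller in absolute value than a given $c>1$.*

We will specify bivariate examples by listing pairwise non-proportional columns. Suppose the list contains $(1,a)$ and $(0,1)$, and every other column $(x,y)$ has $xy\neq0$. Assign those two columns to $X_1$ and $X_2$, and give the edge $X_1\to X_2$ coefficient $a$. For each other column, add a parentless hidden variable with coefficient $x$ into $X_1$ and $y-ax$ into $X_2$. The resulting model is faithful and parsimonious. It has $1\rightsquigarrow2$ if $a\ne0$, and $1\circ2$ if $a=0$. Exchanging the coordinates gives models with $2\rightsquigarrow1$.

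### 3.1 Why the Densities Are Bounded

Let $U_1,U_2,U_3$ be independent and uniform on $[-1,1]$. Then
$$\binom11U_1+\binom{1/n}{1}U_2+\binom10\frac{U_3}{n}\ \Rightarrow\ \binom11U_1+\binom01U_2 .$$
For $n\geq2$ the models on the left have $2\rightsquigarrow1$, while the model on the right has $1\rightsquigarrow2$. All are flamingo models, since their noise is bounded.

So Theorem 15 of Genin and Mayo-Wilson [2024], which asserts that orientation is decidable in flamingo models, needs a further hypothesis that keeps noise from vanishing. Its proof applies a uniqueness theorem to a limiting mixture that may contain a constant source. The bound $K$ is such a hypothesis. None of the examples below uses vanishing noise.

## 4 Gaussian-Free Models: The Decidable Cases

The positive half of Theorem 2 needs three lemmas. Write $\phi_e$ for the characteristic function of $e$, and $L_e(s)=E\exp(se)$ for its moment generating function.

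The first lemma is classical [Kagan et al., 1973, Chapter 1]; Forré [2026] gives a recent account of the underlying finite-difference method. Part (a) reduces to the usual bivariate statement by restricting $t$ to a generic plane. Part (b) is Marcinkiewicz's theorem.

**Lemma 1** *(a) Let $c_1,\dots,c_r\in\mathbb R^p$ be nonzero and pairwise non-proportional. If continuous functions $\psi_k$ satisfy $\sum_k\psi_k(c_k\cdot t)=0$ near $t=0$, then each $\psi_k$ is a polynomial near $0$. (b) If $\log\phi_e$ is a polynomial near $0$, then $e$ is Gaussian or constant.*

The second describes what any failure of decidability must look like.

**Lemma 2** *Let $M,M_1,M_2,\dots\in\mathrm{GF}(h,0)$, with $i\rightsquigarrow j$ in $M$ and $i\not\rightsquigarrow j$ in each $M_n$. Suppose $P_{M_n}\Rightarrow P_M$. Let $M$ have columns $b_k$ and noise terms $e_k$, for $k\le m$. Then $m-p\le h-1$, and*
$$\sum_kb_ke_k\overset d=\sum_kb_kf_k+\mathbf G,\tag{1}$$
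*where $f_1,\dots,f_m,\mathbf G$ are independent and $\mathbf G$ is a normal vector with covariance $\Sigma\ne0$. Moreover, there are polynomials $q_k$ with $q_k(0)=0$ such that*
$$\phi_{e_k}=\phi_{f_k}\exp q_k\ \text{ near }0,\qquad\sum_kq_k(b_k\cdot t)=\mathrm i\,t\cdot E\mathbf G-\tfrac12t^\top\Sigma t.\tag{2}$$
*If all the models have symmetric noise, the $q_k$ can be taken even.*

*Proof* Pass to a subsequence along which the number $r\le p+h$ of noise terms is constant. Write the observed vector of $M_n$ as $\mathbf O_n=\sum_{l\le r}v_{nl}\xi_{nl}$, with unit vectors $v_{nl}$, where the first summand comes from the noise term of $i$.

Each $\xi_{nl}$ is an independent summand of $v_{nl}\cdot\mathbf O_n$, and the latter variables are tight. By the symmetrization inequalities, the $\xi_{nl}$ are tight once centered at their medians. Along a further subsequence, $v_{nl}\to v_l$ and the centered variables converge in law to independent $\xi_l$. The total centering vector is then bounded, so we may assume it converges too. Hence
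$$\sum_kb_ke_k\overset d=\mu+\sum_{l\le r}v_l\xi_l$$
for some constant vector $\mu$.

By (C1), the $j$-th entry of $v_{n1}$ is zero, and the $i$-th entry of $v_{n1}\xi_{n1}$ has a density bounded by $K$. Both properties pass to the limit. So $\xi_1$ is nonconstant, and $v_1$ has nonzero $i$-th entry and zero $j$-th entry. By (C2), $v_1$ is proportional to no $b_k$.

Merge the summands with proportional directions, and absorb $\mu$ using the fact that the $b_k$ span $\mathbb R^p$. The right side becomes $\sum_kb_kf_k+\sum_lc_lg_l$. Here the vectors $b_k,c_l$ are pairwise non-proportional, and some $g_l$ is nonconstant. If no $v_l$ is proportional to $b_k$, then $f_k$ is constant.

Take logarithms of characteristic functions near zero. By Lemma 1(a), each $\log\phi_{e_k}-\log\phi_{f_k}$ is a polynomial $q_k$, and each $\log\phi_{g_l}$ is a polynomial. By Lemma 1(b), $\mathbf G=\sum_lc_lg_l$ is normal, and its covariance is nonzero. This proves (1) and (2).

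If some $f_k$ were constant, Lemma 1(b) would make $e_k$ Gaussian or constant. So every $b_k$ is proportional to some $v_l$ with $l\neq1$, and $m\le r-1\le p+h-1$.

In the symmetric case no centering is needed. The $f_k$ are then symmetric, so the $q_k$ are even. ∎

The third lemma limits the degrees of the $q_k$ when there are few hidden variables.

**Lemma 3** *Let $b_1,\dots,b_m$ be nonzero, pairwise non-proportional vectors spanning $\mathbb R^p$. If $d>m-p$, the polynomials $(b_k\cdot t)^d$ are linearly independent.*

*Proof* Suppose $\sum_l\gamma_l(b_l\cdot t)^d=0$, and fix $k$. Extend $b_k$ to a basis using $p-1$ of the other vectors. Choose a direction orthogonal to those $p-1$ vectors but not to $b_k$. For each of the remaining $m-p$ vectors, choose a direction orthogonal to it but not to $b_k$. Differentiate the identity along these $m-p+1\le d$ directions. Only the $k$-th term survives, so $\gamma_k=0$. ∎

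*Proof (Theorem 2, part 1)* We show that the situation of Lemma 2 cannot arise within $\mathcal M$. Since $i$ and $j$ may be exchanged, both claims then follow from Theorem 1, with $\mathcal M^{i\circ j}$ listed first. Suppose that it does arise.

If $h\le1$, then $m=p$, and the matrix $B$ with columns $b_k$ is invertible. By (1), $e_k\overset d=f_k+(B^{-1}\mathbf G)_k$. Some coordinate of $B^{-1}\mathbf G$ has positive variance, so some $e_k$ is not Gaussian-free. This is a contradiction.

In all remaining cases $\beta\ge1$. We claim that every $q_k$ has degree at most two.

*Few hidden variables.* Apply Lemma 3 to the homogeneous parts of (2). This gives
$$\deg q_k\le\max\{2,m-p\}\le\max\{2,h-1\}.$$
The claim follows if $h\le3$. It also follows if $h\le4$ and the $q_k$ are even.

*Light tails.* Suppose $\beta>1$, and put $\beta'=\beta/(\beta-1)$. The norm of $\sum_kb_ke_k$ has tail exponent $\beta$. By (1) and Fubini's theorem, $E\exp(a\|b_kf_k+y\|^\beta)<\infty$ for some $a>0$ and some fixed $y$. So $f_k$ has tail exponent $\beta$ as well.

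Thus $\phi_{e_k}$ and $\phi_{f_k}$ are entire, and the first identity in (2) holds on $\mathbb C$. For real $s$, Young's inequality from above and Jensen's from below show that $\log L_{e_k}(s)$ and $\log L_{f_k}(s)$ are $O(|s|^{\beta'})$ as $|s|\to\infty$. Their difference is $q_k(-\mathrm is)$, so $\deg q_k\le\beta'$. The claim follows if $\beta>3/2$, since then $\beta'<3$. It also follows if $\beta>4/3$ and the $q_k$ are even, since then $\beta'<4$.

These two arguments cover every remaining case. Because $\phi(-t)=\overline{\phi(t)}$ for characteristic functions, we can write $q_k(t)=\mathrm i\mu_kt-a_kt^2/2$ with $\mu_k,a_k$ real. By (2), $\sum_ka_kb_kb_k^\top=\Sigma$. Taking traces shows that some $a_k$ is positive.

For that $k$, the variables $e_k$ and $f_k+N(\mu_k,a_k)$ have the same characteristic function near zero, and hence the same moments. Since $e_k$ has an exponential moment, they have the same law. So $e_k$ is not Gaussian-free, a contradiction. ∎

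The proof has two further consequences. First, (1) gives some linear combination of the $e_k$ a Gaussian component. So for parsimonious flamingo models with densities bounded by $K$, part 1 holds for every finite $h$, whatever the tails. The negative cases of Theorem 2 are therefore exactly those in which the two assumptions differ in their consequences for these questions.

Second, suppose $E\exp(a|e|^{3/2})$ is finite for *every* $a$ and every noise term. Then the logarithms above are $o(|s|^3)$, and part 1 again holds for every finite $h$.

## 5 Twins, Or: The Gaussian Returns

By Lemma 3, cubic terms can first cancel in (2) when the true model has three hidden variables. We begin with an example in closed form showing that such cancellation can conceal a Gaussian.

The Airy function satisfies
$$\int_{\mathbb R}e^{sx}\mathrm{Ai}(x)^2\,dx=\frac{e^{s^3/12}}{2\sqrt{\pi s}}\qquad(s>0);$$
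see, for example, Okounkov [2002]. For $c,\theta>0$, take the density proportional to $e^{\theta x}\mathrm{Ai}\big((12c)^{-1/3}x\big)^2$ and translate it by $-3c\theta^2$. Call this law $\mathsf A(c,\theta)$. Its density is continuous, bounded and has zeros, so it is Gaussian-free. Its moment generating function is
$$(1+s/\theta)^{-1/2}\exp(cs^3+3c\theta s^2),\qquad s>-\theta.$$

For $k=0,\dots,4$, let $(\gamma_k)=(1,-4,6,-4,1)$ and $\theta_k=1+k^2$. The $\gamma_k$ are the coefficients of a fourth difference, so
$$\sum_k\gamma_k(t_1+kt_2)^3=0,\qquad\sum_k\gamma_k\theta_k(t_1+kt_2)^2=24t_2^2.$$
Take independent $e_k\sim\mathsf A(5+\gamma_k,\theta_k)$, $f_k\sim\mathsf A(5,\theta_k)$ and $Z\sim N(0,144)$. Comparing moment generating functions gives
$$\sum_{k=0}^4\binom1ke_k\overset d=\sum_{k=0}^4\binom1kf_k+\binom01Z.$$
The left side is a Gaussian-free model with $2\rightsquigarrow1$. On the right, replace the column $(1,0)$ by $(1,1/n)$ and condition $Z$ on $|Z|\le n$. This yields Gaussian-free models with $1\rightsquigarrow2$ and four hidden variables, whose laws converge to that of the left side.

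This example has exponential tails. To reach all the thresholds, we isolate the property that matters. Let $b_1,\dots,b_m\in\mathbb R^2$ be nonzero and pairwise non-proportional. Independent variables $e_1,\dots,e_m$ have a **twin** over these columns if
$$\sum_kb_ke_k\overset d=\sum_kb_k(f_k+Z_k)$$
for some independent $f_1,\dots,f_m,Z_1,\dots,Z_m$ with each $Z_k$ a centered Gaussian. The twin is **symmetric** if all the $e_k$ and $f_k$ are symmetric about zero.

**Theorem 3** *Over any $m$ nonzero, pairwise non-proportional columns in $\mathbb R^2$, there are independent Gaussian-free variables, with bounded densities and tail exponent $\beta$, that have*

1. *a symmetric twin, if $m=3$ and $\beta<1$;*
2. *a twin, if $m=5$ and $\beta=3/2$;*
3. *a symmetric twin, if $m=6$ and $\beta=4/3$.*

We prove this in the next section. First we use it to finish the main theorem.

*Proof (Theorem 2, part 2)* We may take $p=2$, since further observed variables can be isolated and given uniform noise on a long symmetric interval. Put $m=H+2$. Let $b_1=(1,0)$ and $b_2=(0,1)$, and choose pairwise non-proportional $b_3,\dots,b_m$ with entries in $(0,1/2]$. Theorem 3 supplies variables $e_k$ and a twin, with the tails and symmetry that $\mathcal M$ requires. Let $\sigma_k^2$ be the variance of $Z_k$.

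For $0\le\eta\le1/2$, let $T_\eta(x,y)=(x,y+\eta x)$. Let $N_\eta$ be the model with columns $T_\eta b_k$ and noise terms $e_k$. Then $N_0$ has $1\circ2$, and $N_\eta$ has $1\rightsquigarrow2$ for $\eta>0$. Also $P_{N_\eta}\Rightarrow P_{N_0}$ as $\eta\to0$.

Put $v_\eta=(1,-\eta)$, so that $T_\eta v_\eta=(1,0)$. The matrices $b_kb_k^\top$ span the symmetric $2\times2$ matrices. Hence there is $\delta>0$, independent of $\eta$, such that
$$\sum_k\sigma_k^2b_kb_k^\top=\delta v_\eta v_\eta^\top+\sum_k\tau_k(\eta)b_kb_k^\top\qquad\text{with all }\tau_k(\eta)\ge\sigma_k^2/2 .$$
So, with independent standard Gaussians $G_0,\dots,G_m$, the law $P_{N_\eta}$ is that of
$$\binom10\sqrt\delta\,G_0+\sum_kT_\eta b_k\Big(f_k+\sqrt{\tau_k(\eta)}\,G_k\Big).\tag{3}$$

Multiply all the random variables by one large constant, independent of $\eta$. We may then assume that the $e_k$ have densities at most $K$, and that the $m+1$ noise terms in (3) have densities at most $K/2$. In particular $N_\eta\in\mathcal M$.

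Fix $\eta>0$, and condition each noise term in (3) to lie in $[-n,n]$. For large $n$ the conditioned terms have densities at most $K$. Being bounded, they are Gaussian-free and have every tail exponent. Symmetry is preserved. The columns include both $(1,0)$ and $(0,1)$, so we obtain a model $N'_{\eta,n}$ with $1\circ2$. Replacing its column $(0,1)$ by $(1/n,1)$ gives, for large $n$, a model $N''_{\eta,n}$ with $2\rightsquigarrow1$.

Both models have $m-1=H+1\le h$ hidden variables, so both belong to $\mathcal M$. Their laws converge to $P_{N_\eta}$ as $n\to\infty$. In every model we have used, total effects lie in $[-1,1]$.

By Theorem 1, the models $N''_{\eta,n}$ show that orientation is not decidable.

For the ancestry question we use the forcing argument of Kelly and Mayo-Wilson [2010]. Let $\lambda$ be consistent and let $\epsilon>0$. Choose a sample size $n_1$ at which, in $N_0$, it answers $1\circ2$ with chance above $1-\epsilon$. By continuity, the same holds in $N_\eta$ for some $\eta>0$. Choose $n_2>n_1$ at which, in $N_\eta$, it answers $1\rightsquigarrow2$ with chance above $1-\epsilon$. Both inequalities hold in $N'_{\eta,n}$ for large $n$. In that model the chance of the true answer falls from above $1-\epsilon$ to below $\epsilon$. ∎

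### 5.1 Why the Models Are Parsimonious

It has long been known that a sum of Gaussian-free variables can have a Gaussian component [Fisher and Dugué, 1948]. Let $e,e'$ be independent, with density proportional to $x^2e^{-x^2/2}$. Their sum has characteristic function $(1-t^2)^2e^{-t^2}$. It is therefore distributed as $f+N(0,1/2)$, where $f$ has density proportional to $(4x^2/9-1)^2e^{-x^2/3}$.

If columns could be repeated, we could place such a pair on each of three columns and run the preceding proof. Decidability would then fail with four hidden variables even for $\beta=2$.

## 6 The Construction of Twins

### 6.1 Heavy Tails

When $\beta<1$, a characteristic function can vanish on an interval. We adapt Khinchin's observation that factors cannot then be cancelled from a convolution [Feller, 1971, Section XV.2a].

*Proof (Theorem 3, part 1)* After a change of coordinates and a rescaling of the noise, the columns are $(1,0)$, $(0,1)$ and $(1,1)$. Fix $\rho\in(\beta,1)$, and let $a_n=a_0n^{-1/\rho}$ with $a_0>0$ chosen so that $2\sum_{n\ge1}a_n\le1$. The function
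$$\prod_{n\ge1}\Big(\frac{\sin a_nx}{a_nx}\Big)^2$$
is the characteristic function of a sum of uniform variables, and that sum is supported in $[-1,1]$. Counting the indices with $a_n|x|\ge2$ shows that the function is $O(\exp(-a|x|^\rho))$ for some $a>0$. Normalized, it is therefore the density of a symmetric variable $f$ with tail exponent $\beta$, and $\phi_f$ vanishes outside $[-1,1]$.

Let $Z$ be an independent standard Gaussian. Let $g$ and $\phi$ be the density and characteristic function of $f+Z$. For $(\omega_1,\omega_2,\omega_3)=(4,12,36)$, give $e_k$ the density $g(x)(1-\cos\omega_kx)$. This integrates to one because $\phi(\omega_k)=0$. It is even, continuous, at most $2g$, and zero at the origin. So $e_k$ is symmetric and Gaussian-free, with a bounded density and tail exponent $\beta$. Its characteristic function is
$$\phi(t)-\tfrac12\phi(t-\omega_k)-\tfrac12\phi(t+\omega_k).$$

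Expand $\phi_{e_1}(s)\phi_{e_2}(t)\phi_{e_3}(s+t)$. A term with shifts $\iota_k\omega_k$, where $\iota_k\in\{-1,0,1\}$, vanishes unless $|\iota_1\omega_1+\iota_2\omega_2-\iota_3\omega_3|\le3$. This forces every $\iota_k$ to be zero. The product is thus $\phi(s)\phi(t)\phi(s+t)$, and three independent copies of $f+Z$ form a twin. ∎

### 6.2 Critical Tails

The other two parts rest on the following lemma. No Gaussian can be removed from a Gaussian-free variable on its own. The lemma says that, for a suitable variable, one can be removed if a higher cumulant changes at the same time.

**Lemma 4** *Let $d\in\{3,4\}$, let $\beta=d/(d-1)$, and let $\gamma\ne0$ be real. There is a Gaussian-free variable $e$, with a bounded density and tail exponent $\beta$, such that for all sufficiently small $\epsilon>0$,*
$$L_e(s)\exp(\epsilon\gamma s^d-\epsilon s^2)$$
*is the moment generating function of a random variable $f$. If $d=4$, both $e$ and $f$ are symmetric.*

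*Proof* Put $r(\tau)=\gamma(-\tau)^d-\tau^2$ and $Q=r(D)$, where $D$ is differentiation. We construct a density $u$ with a zero such that $e^{\epsilon Q}u$ is everywhere positive. Below, $C$ and $c_0$ denote positive constants that may change from line to line. They never depend on $x,y,z,n$ or $\epsilon$. Note that $1/d+1/\beta=1$.

*Step 1: the density.* Let $\rho=\beta/2$ and $\Pi(\xi)=\prod_{n\ge1}(1+\xi n^{-1/\rho})$. The standard asymptotic formula for this product [Levin, 1996, Lecture 12] is
$$\log|\Pi(Re^{\mathrm i\theta})|=\Big(\frac{\pi\cos\rho\theta}{\sin\pi\rho}+o(1)\Big)R^\rho\qquad(R\to\infty),$$
uniformly for $\theta$ in compact subsets of $(-\pi,\pi)$. Also $|\Pi(\xi)|\le\Pi(|\xi|)$. With $\zeta=e^{5\pi\mathrm i/6}$ and a real parameter $\kappa$, define the entire function
$$u(z)=z^2\big(1+\kappa z^{d-2}+\kappa^2z^{2d-4}\big)\,\Pi(\zeta z^2)\,\Pi(\bar\zeta z^2).$$
On the real line $u$ is nonnegative and vanishes only at $0$. It is even if $d=4$. The number $Qu(0)$ is an affine function of $\kappa$ with slope $(-1)^d\gamma\,d!$. Fix $\kappa$ so that
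$$Qu(0)>0.\tag{4}$$

We have $|u(z)|\le C\exp(C|z|^\beta)$ everywhere. Since $\cos(5\pi\rho/6)<0$, we also have $|u(z)|\le C\exp(-c_0|z|^\beta)$ in a narrow double sector around the real axis. Use the second bound when $|z|$ is a small enough fraction of $|x|$, and the first otherwise. This gives
$$|u(x+z)|\le C\exp(-c_0|x|^\beta+C|z|^\beta)\qquad(x\in\mathbb R,\ z\in\mathbb C).\tag{5}$$
Entire functions with bounds of this kind are familiar from Gelfand and Shilov [1968].

Apart from finitely many, the zeros of $u$ lie on the two lines through the origin at angles $\pm\pi/12$, and $\sin(\pi/12)>1/4$. Together with the asymptotic formula, this yields $X\ge1$ such that, for real $|y|\ge X$,
$$u(y)\ge\exp(-C|y|^\beta),\qquad u(y+z)\ne0\ \text{ for }|z|\le|y|/4.\tag{6}$$

Normalize $u$ to be a density, and let $e$ have this density. Then $e$ is Gaussian-free, with a bounded density and tail exponent $\beta$.

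*Step 2: the perturbation.* Cauchy's estimate on a circle of radius $n^{1/\beta}$, applied to (5), gives
$$|u^{(n)}(x)|\le C^{n+1}n^{n/d}e^{-c_0|x|^\beta}.$$
The operator $Q^k$ is a combination of derivatives of order at most $dk$, and the absolute values of its coefficients sum to at most $(1+|\gamma|)^k$. Estimating term by term,
$$|Q^ku(x)|\le C^{k+1}k!\,e^{-c_0|x|^\beta}.$$
For small $\epsilon$ we may therefore define the real function
$$u_\epsilon=\sum_{k\ge0}\frac{\epsilon^k}{k!}Q^ku,$$
and $u_\epsilon=u+\epsilon Qu+O(\epsilon^2)$ uniformly on $\mathbb R$. Termwise integration by parts gives
$$\int e^{sx}u_\epsilon(x)\,dx=L_e(s)\exp(\epsilon\gamma s^d-\epsilon s^2).$$
In particular $u_\epsilon$ integrates to one. It is even if $d=4$. It remains to show that it is positive.

By (4), $Qu$ is bounded below by a positive constant near $0$. On the rest of $[-2X,2X]$, the function $u$ is bounded below by a positive constant. So $u_\epsilon>0$ on $[-2X,2X]$ for small $\epsilon$. The remaining steps treat the tails, where $u_\epsilon$ need not be close to $u$ in ratio.

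*Step 3: removing the local slope.* For real $|y|\ge X$, put
$$\sigma=\frac{u'(y)}{u(y)},\qquad S=|y|^{1/(d-1)},\qquad U_y(z)=e^{-\sigma z}\,\frac{u(y+z)}{u(y)}.$$
We claim that
$$|\sigma|\le CS,\qquad\log|U_y(z)|\le C\min\big\{|z|^2/S^{d-2},\ |z|^\beta\big\}\quad(z\in\mathbb C).\tag{7}$$

By (5) and (6), $g(z)=\log(u(y+z)/u(y))$ is analytic for $|z|\le|y|/4$, with $g(0)=0$ and $\operatorname{Re}g\le C|y|^\beta$. The Borel–Carathéodory inequality gives $|g|\le C|y|^\beta$ for $|z|\le|y|/8$. Hence $|\sigma|=|g'(0)|\le C|y|^{\beta-1}=CS$. On the smaller disc, Schwarz's lemma gives
$$|g(z)-\sigma z|\le C|y|^{\beta-2}|z|^2=C|z|^2/S^{d-2}\le C|z|^\beta.$$
For $|z|>|y|/8$, the bounds (5) and (6) give $\log|U_y(z)|\le C|z|^\beta$, and there $|z|^\beta\le C|z|^2/S^{d-2}$. This proves (7).

*Step 4: an identity for $u_\epsilon$.* For entire functions $F(\tau)=\sum F_n\tau^n$ and $v(z)=\sum v_nz^n$, write
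$$\langle F,v\rangle=\sum_nn!\,F_nv_n,$$
the value of $F(D)v$ at zero. Suppose that, at infinity, $\log|F(\tau)|\le(\eta+o(1))|\tau|^d$ and $\log|v(z)|\le(C+o(1))|z|^\beta$. By Cauchy's estimates, the series converges absolutely once $\eta$ is small in terms of $C$.

These growth conditions are preserved by translation, by multiplication by an exponential of a linear function, and by replacing Taylor coefficients with their absolute values. Consequently, for all constants $\sigma$ and $a$,
$$\langle F,e^{\sigma z}v\rangle=\langle F(\sigma+\cdot),v\rangle,\qquad\langle F,v(a+\cdot)\rangle=\langle e^{a\tau}F,v\rangle.\tag{8}$$
Indeed, the first identity sums the absolutely convergent series $\sum_{n,k}(n+k)!\,F_{n+k}v_n\sigma^k/k!$ in two ways. The second follows by exchanging the roles of $F$ and $v$.

The termwise estimates of Step 2 show that $u_\epsilon(x)=\langle e^{\epsilon r},u(x+\cdot)\rangle$. Here $\eta=\epsilon|\gamma|$, so (8) applies for all small $\epsilon$, independently of $x$ and $y$. Put
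$$R(\tau)=r(\sigma+\tau)-r(\sigma)-r'(\sigma)\tau,\qquad a=-\epsilon r'(\sigma).$$
Using the second identity in (8) and then the first,
$$u_\epsilon(y+a)=\langle e^{\epsilon r(\tau)+a\tau},u(y+\cdot)\rangle=u(y)\,e^{\epsilon r(\sigma)+a\sigma}\,\langle e^{\epsilon R},U_y\rangle.\tag{9}$$

*Step 5: positivity in the tails.* Since $|\sigma|\le CS$ and $S\geq1$,
$$|R(\tau)|\le C\big(S^{d-2}|\tau|^2+|\tau|^d\big).$$
Fix one constant $C_1$ that serves both here and in (7). For $n\ge1$ let
$$t_n=\min\big\{(n/S^{d-2})^{1/2},\ n^{1/d}\big\},$$
and let $\Lambda=3e^{C_1+1}$.

On the circle $|\tau|=\Lambda t_n$ we have $|R(\tau)|\le2C_1\Lambda^dn$. On the circle $|z|=n/t_n$, one of the two quantities in the minimum in (7) equals $n$, so $|U_y(z)|\le e^{C_1n}$. By Cauchy's estimates, the $n$-th term of $\langle e^{\epsilon R},U_y\rangle$ has absolute value at most
$$n!\cdot\frac{e^{2C_1\epsilon\Lambda^dn}}{(\Lambda t_n)^n}\cdot\frac{e^{C_1n}t_n^n}{n^n}\le3^{-n},$$
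provided $2C_1\epsilon\Lambda^d\le1$. All the terms are real, and the term with $n=0$ equals $1$. Hence $\langle e^{\epsilon R},U_y\rangle\ge1/2$, and (9) gives $u_\epsilon(y+a)>0$.

Finally, $a$ depends continuously on $y$, and $|a|\le C\epsilon S^{d-1}=C\epsilon|y|\le|y|/2$ for small $\epsilon$. By the intermediate value theorem, the points $y+a$ with $|y|\ge X$ cover all $x$ with $|x|\ge2X$. So $u_\epsilon$ is positive everywhere, and we let $f$ have this density. ∎

*Proof (Theorem 3, parts 2 and 3)* Let $d=m-2$. Binary forms of degree $d$ make up a space of dimension $d+1$, so there is a nontrivial relation $\sum_k\gamma_k(b_k\cdot t)^d=0$. By Lemma 3, any $d+1$ of these forms are independent. So every $\gamma_k$ is nonzero.

Apply Lemma 4 to each $\gamma_k$ with a common small $\epsilon$, obtaining $e_k$ and $f_k$. Let $Z_k\sim N(0,2\epsilon)$, and take all the variables independent. Then
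$$\prod_kL_{f_k+Z_k}(b_k\cdot t)=\exp\Big(\epsilon\sum_k\gamma_k(b_k\cdot t)^d\Big)\prod_kL_{e_k}(b_k\cdot t)=\prod_kL_{e_k}(b_k\cdot t).$$
So the $e_k$ have a twin, which is symmetric when $d=4$. ∎

## 7 Conclusion

For faithful, parsimonious models with a known bound on the noise densities, Gaussian-free noise secures decidability in exactly the cases of Table 1. The thresholds have separate sources. At tail exponent $1$, a distribution becomes determined by its characteristic function near the origin. With three hidden variables in the true model, and one more in its rivals, cubic cumulants can cancel. Above tail exponent $3/2$, cumulant generating functions grow too slowly for that cancellation to occur. Symmetry replaces the cubic by a quartic.

An investigator who accepts these background assumptions, bounds the number of confounders, and believes the noise to be sub-Gaussian may therefore use Genin's original proposal in place of the flamingo assumption. One who allows exponential tails and four confounders may not. Our positive results assume a finite bound on the number of hidden variables, and they give no rates of convergence.

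## References

- P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley, 1971.
- R. A. Fisher and D. Dugué. Un résultat assez inattendu d'arithmétique des lois de probabilité. *Comptes Rendus de l'Académie des Sciences*, 227, 1948.
- P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.
- I. M. Gelfand and G. E. Shilov. *Generalized Functions*, volume 2. Academic Press, 1968.
- K. Genin. *The Topology of Statistical Inquiry*. PhD thesis, Carnegie Mellon University, 2018.
- K. Genin. Statistical undecidability in linear, non-Gaussian causal models in the presence of latent confounders. *Advances in Neural Information Processing Systems*, 34, 2021.
- K. Genin and K. T. Kelly. The topology of statistical verifiability. In *Proceedings of TARK*, 2017.
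- K. Genin and C. Mayo-Wilson. Statistical decidability in linear, non-Gaussian models. In *NeurIPS Workshop on Causal Discovery and Causality-Inspired Machine Learning*, 2020.
- K. Genin and C. Mayo-Wilson. Success concepts for causal discovery. *Behaviormetrika*, 2024. Theorem numbers and statements refer to the manuscript version.
- P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49(2):362–378, 2008.
- A. M. Kagan, Y. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- K. T. Kelly and C. Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. In *Proceedings of UAI*, pages 277–286, 2010.
- B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.
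- A. Okounkov. Generating functions for intersection numbers on moduli spaces of curves. *International Mathematics Research Notices*, 2002(18):933–957, 2002.
- S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *Journal of Machine Learning Research*, 21(39):1–24, 2020.
- S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.
- G. J. Székely and C. R. Rao. Identifiability of distributions of independent random variables by linear combinations and moments. *Sankhyā, Series A*, 62:193–202, 2000.
- K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.
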